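# Worst-case violation laws in non-convex scenario optimization with application to interval prediction

Claude

*Autonomous unpublished manuscript*

*Abstract*— **For an arbitrary solver of a non-convex scenario program, the violation probability is certified by a union bound over support sets. We determine how much room this leaves. For every sample size $N$, a certificate whose union bound equals $\Lambda$ has worst-case failure probability at least $1-e^{-\Lambda}$, already for an interval predictor with one sinusoid. If support sizes below four are not certified, the solver can be required to return local minimizers. For support size at most $k$, with $1\le k=o(N)$, we find all limit laws of the normalized violation: a distribution function $F$ occurs if and only if $\int_0^\infty\ln(1/F)\le1$. This gives the limiting worst-case confidence, and the worst-case mean violation up to $o(1/N)$. Two improvements remain possible. A certificate whose confidence parameters do not depend on $N$ holds for all $N$ simultaneously if these parameters are halved. For fixed $k$, a problem that does not depend on $N$ cannot stay within $2\ln\ln N/N$ of the worst case, and the constant 2 is sharp.**

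## I. INTRODUCTION

In [5], Campi, Garatti and Ramponi extended scenario optimization to non-convex programs and used it to identify Interval Predictor Models (IPMs). One computes a solution from $N$ independent scenarios, finds $k$ scenarios that reproduce it, and converts $k$ into a bound on the violation probability. The solver need not be exact. This matters for models such as the sinusoid with tunable frequency proposed in [5], which leads to the program

$$\min_{\alpha,\omega,\phi\in\mathbb R,\ h\ge0} h\quad\text{subject to}\quad |y(i)-\alpha\sin(\omega u(i)+\phi)|\le h,\quad i=1,\dots,N.\tag{1}$$

The guarantee of [5], generalized in [6], is a union bound of the kind used in sample compression [7], [13]. It has order $k\ln(N/k)/N$. Later work removed the logarithm for solvers that are stable [2] or consistent [8], and exact tightness results are now available for preferent compression [14] and for rules of LP type [4]. Less is known for arbitrary solvers. The order $k\ln(N/k)/N$ is necessary [7], as is its agnostic counterpart [9], and an example in [3] shows that the convex bound can fail with two support points. These results do not determine the best certificate or the possible distributions of the violation.

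This paper addresses both questions. Theorem 1 determines the worst-case failure probability of every certificate up to a term quadratic in its union bound. For $1\le k=o(N)$, Theorem 2 describes all limit laws of the violation. Theorems 3 and 4 concern a single problem observed as $N$ grows.

Several ingredients are borrowed. Langford [12] used classifiers with independent errors to show that the Occam bound is nearly tight. Encoding a hypothesis in the choice of compression points is the device behind [9]. The ability of one sinusoid to fit arbitrary patterns is classical [15]. Our upper bounds use a size-bias coupling [1] and Harris's inequality [11].

The solvers in our examples are designed to generalize badly. They delimit what follows from the assumptions of [5], and say nothing against a particular solver with more structure. When $k$ is proportional to $N$, we give only the two-sided estimate of Theorem 1 and the uniform bound of Theorem 3.

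Section II states the results and Section III proves them. Section IV revisits the identification experiments of [5].

## II. THE WORST CASE OF NON-CONVEX SCENARIO OPTIMIZATION

Let $\delta^{(1)},\delta^{(2)},\dots$ be independent scenarios with law $\mathsf P$ on $\Delta$. The symbols $\mathbb P$ and $\mathbb E$ refer to the whole sequence. An algorithm $\mathcal A$ is applied to the program

$$\min_{x\in\mathcal X}f(x)\quad\text{subject to}\quad x\in\mathcal X_{\delta^{(i)}},\quad i\in I,$$

where $\mathcal X\subseteq\mathbb R^d$ and $I$ is a finite set of indices. Its output is $x_I^*$, written $x_N^*$ when $I=\{1,\dots,N\}$. The following assumption, taken from [5], is in force throughout. All maps and events are assumed measurable.

*Assumption 1:* Almost surely, for every finite $I$, the point $x_I^*$ is well defined, satisfies the constraints indexed by $I$, and does not depend on their order. ■

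*Definition 1:* The *violation* of $x$ is $\mathsf V(x):=\mathsf P\{\delta:x\notin\mathcal X_\delta\}$. ■

*Definition 2:* A *support set* is a set $I\subseteq\{1,\dots,N\}$ with $x_I^*=x_N^*$. An algorithm $\mathcal B$ selects one, whose size is $s_N^*$. A *problem* consists of a program, a law $\mathsf P$, and algorithms $\mathcal A$ and $\mathcal B$. ■

A *certificate* is a function $\varepsilon:\{0,\dots,N\}\to[0,1]$ with $\varepsilon(N)=1$. Its worst-case failure probability is

$$\Phi:=\sup_{\text{problems}}\mathbb P\{\mathsf V(x_N^*)>\varepsilon(s_N^*)\}.$$

For $k$ in $\mathcal K:=\{k:\varepsilon(k)<1\}$, put

$$\lambda_k:=\binom Nk(1-\varepsilon(k))^{N-k},\qquad c_k:=\frac kN+\frac{\varepsilon(k)}{1-\varepsilon(k)},$$

and let $\lambda_k:=0$ otherwise. Finally, let

$$\Lambda:=\sum_k\lambda_k,\qquad\theta:=\lambda_0^2+N\Big(\sum_{k\in\mathcal K}\lambda_kc_k\Big)^2.$$

The result of [5], [6] is $\Phi\le\Lambda$. The certificate of [5] has $\lambda_k=\beta/N$ for all $k<N$, so that $\Lambda=\beta$.

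*Theorem 1:* For every $N$ and every certificate,

$$1-e^{-\Lambda}\ \le\ \Phi\ \le\ \min\{\Lambda,\ 1-e^{-\Lambda}+\theta/2\}.$$

The lower bound still holds if the program is (1), $\mathcal B$ returns a smallest support set, and the cost is within any prescribed $\eta>0$ of the optimum. If $\varepsilon(k)=1$ for $k\le3$, one may also require $\mathcal A$ to return a local minimizer for every sample. ■

*Remark 1:* Confidence $1-\beta$ is guaranteed if $\Lambda\le\beta$, and only if $\Lambda\le-\ln(1-\beta)=\beta+O(\beta^2)$. The sum over support sizes therefore cannot be avoided. Suppose that $\mathcal K\subseteq\{1,\dots,K\}$ and that $\varepsilon\le\bar\varepsilon\le1/2$ on $\mathcal K$. Then $\theta\le\Lambda^2N(K/N+2\bar\varepsilon)^2$, so for bounded $\Lambda$ the lower bound is asymptotically exact when $K/N+\bar\varepsilon=o(N^{-1/2})$. ■

To describe the whole distribution, fix $1\le k<N$ and define

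$$\tau(v):=\frac1{\binom Nk(1-v)^{N-k}},\qquad T_N:=\begin{cases}\tau(\mathsf V(x_N^*))&\text{if }s_N^*\le k,\\0&\text{otherwise.}\end{cases}$$

For fixed $k$ and $T_N$ of order one, $N\mathsf V(x_N^*)=\ln\binom Nk+\ln T_N+o(1)$. The guarantee of [5], [6] says that a limit law $F$ of $T_N$ satisfies $t(1-F(t))\le1$ for every $t$. The true restriction is stronger, and it ties the levels $t$ together.

*Theorem 2:* Let $k=k_N\ge1$ and $k/N\to0$. A distribution function $F$ on $[0,\infty)$ is the weak limit of $T_N$ for some sequence of problems if and only if

$$\int_0^\infty\ln\frac1{F(t)}\,dt\le1.\tag{2}$$

Every such $F$ is obtained with program (1), and with local minimizers if $k\ge4$. ■

*Corollary 1:* Let $k=k_N\ge1$ and $k/N\to0$.

(i) If $\binom Nk(1-\varepsilon_N)^{N-k}=\beta$ for a fixed $\beta>0$, then
$$\sup\mathbb P\{s_N^*\le k,\ \mathsf V(x_N^*)>\varepsilon_N\}\to1-e^{-\beta}.$$

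(ii) Over problems with $s_N^*\le k$ almost surely,
$$\sup\mathbb E\,\mathsf V(x_N^*)=1-\binom Nk^{-1/(N-k)}-\frac{1+o(1)}N.$$
For fixed $k$, this equals $\big(\ln\binom Nk-1+o(1)\big)/N$. ■

Although the certificate can hardly be lowered, it can be used far more freely than [5] states. The user may keep collecting data until the certificate is satisfactory, and no iterated-logarithm penalty arises.

*Theorem 3:* Let $\beta_0,\beta_1,\ldots\in[0,1]$. Put $\varepsilon_N(N):=1$ and
$$\varepsilon_N(k):=1-\Big(\beta_k\Big/\binom Nk\Big)^{1/(N-k)},\qquad k<N.$$
Then, for every problem,
$$\mathbb P\{\mathsf V(x_N^*)>\varepsilon_N(s_N^*)\text{ for some }N\}\le2\sum_k\beta_k.\qquad■$$

The examples behind Theorems 1 and 2 depend on $N$. Our last result measures how closely one problem can follow the worst case.

*Theorem 4:* Fix $k\ge1$.

(i) For every problem,
$$\sum_{N\ge k+2}\frac{\mathbb P\{T_N>(\ln N)^{-2}\}}{N\ln N}<\infty.$$
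In particular, $\liminf_N\mathbb P\{T_N>(\ln N)^{-2}\}=0$.

(ii) For every $a>2$, there is a problem with program (1), input uniform on $[0,1]$, and $s_N^*\le k$ for all $N$, such that $\mathbb P\{T_N>(\ln N)^{-a}\}\to1$. ■

Thus one problem can keep $N\mathsf V(x_N^*)$ above $\ln\binom Nk-a\ln\ln N$, with probability tending to one, if $a>2$ but not if $a<2$.

## III. PROOFS OF THE MAIN RESULTS

### A. Preliminaries

Let $\mu_k$ be the law of $\mathsf V(x_k^*)$. Call $I\subseteq\{1,\dots,N\}$ *successful* if $x_I^*$ satisfies all $N$ constraints. Every support set is successful. Conditioning on the scenarios in $I$ gives, for $|I|=k<N$,

$$\mathbb P\{I\text{ successful},\ \mathsf V(x_I^*)\in B\}=\int_B(1-v)^{N-k}\mu_k(dv).\tag{3}$$

Summing over $I$ yields $\Phi\le\Lambda$, as in [5].

The expected number of successful $k$-sets with $\tau(\mathsf V(x_I^*))>t$ is therefore

$$L_N(t):=\int\frac{\mathbf 1\{\tau(v)>t\}}{\tau(v)}\,\mu_k(dv),$$

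where $1/\infty=0$. Clearly $L_N(t)\le1/t$, and Tonelli's theorem gives $\int_0^\infty L_N\le1$. For $N\ge2k$ we have $\sum_{j<k}\binom Nj\le\binom Nk\,k/(N-2k+1)$. Hence (3) gives

$$\mathbb P\{s_N^*=k,\ T_N>t\}\le L_N(t),\qquad\mathbb P\{s_N^*<k,\ T_N>t\}\le\frac{k}{(N-2k+1)\,t}.\tag{4}$$

### B. A family of identification problems

Take $u_1,\dots,u_M\in[0,1]$ linearly independent over $\mathbb Q$, and let $\mathsf P$ be uniform on $\Delta=\{(u_j,1):j=1,\dots,M\}$. We identify $\Delta$ with $\{1,\dots,M\}$ and write $x=(\alpha,\omega,\phi,h)$. The point $\bar x:=(1,0,\pi/2,0)$ is a global minimizer of (1) for every sample, and $\mathsf V(\bar x)=0$.

*Lemma 1:* Let $A,W\subseteq\Delta$ be disjoint and let $0<\eta<1$. There are infinitely many $x$ with $0<h<\eta$ that violate exactly the constraints in $W$. If $|A|\ge4$, they can be chosen to be strict local minimizers of (1) for every scenario set $S$ with $A\subseteq S\subseteq\Delta\setminus W$.

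*Proof:* By Kronecker's theorem [10, Ch. XXIII], the vectors $(\bar\omega u_j)_j$ modulo $2\pi$ approximate any vector of phases, with $\bar\omega$ arbitrarily large. For the first claim, take $\alpha=2$, $\phi=0$, $h=\eta/2$, and phases near $0$ on $W$ and near $\pi/6$ elsewhere.

For the second claim, label four elements of $A$ as $1,\dots,4$. Given phases $\psi$, consider the residuals

$$r_j:=\alpha\sin(\psi_j+\omega u_j+\phi)-1.$$

At $(\alpha,\omega,\phi)=(2,0,0)$ and $\psi^0=(\pi/6,\pi/6,5\pi/6,5\pi/6)$, the first four residuals vanish. Their gradients in $(\alpha,\omega,\phi)$ are

$$g_j=(1/2,\ \sqrt3e_ju_j,\ \sqrt3e_j),\qquad e=(1,1,-1,-1).$$

Any three of these are linearly independent, because the $u_j$ are distinct. Hence there is a relation $\sum_j\gamma_jg_j=0$, unique up to scale, and every $\gamma_j$ is nonzero. With $\sigma_j:=\operatorname{sign}\gamma_j$,

$$0\in\operatorname{int}\operatorname{conv}\{\sigma_1g_1,\dots,\sigma_4g_4\}.\tag{5}$$

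This property persists under small perturbations of the gradients.

Consider the four equations $r_j=\sigma_jh$ in the unknowns $(\alpha,\omega,\phi,h)$. Their Jacobian has rows $(g_j,-\sigma_j)$ and is nonsingular, since $\sum_j\gamma_j\sigma_j>0$. By the implicit function theorem, they have a locally unique solution, continuous in $\psi$ near $\psi^0$.

Choose a small $h_0\in(0,\eta)$ and $\psi^1$ near $\psi^0$ with $2\sin\psi_j^1-1=\sigma_jh_0$. The solution at $\psi^1$ is $(2,0,0,h_0)$. Complete $\psi^1$ by setting $\psi_j^1=0$ on $W$ and $\psi^1_j=\pi/6$ at the remaining indices. For all $\psi$ near $\psi^1$, the solution then satisfies (5) and $0<h<\eta$. It also has $|r_j|>h$ on $W$ and $|r_j|<h$ at the remaining indices.

Take such a $\psi$ of the form $(\bar\omega u_j)_j$ modulo $2\pi$, and put $x=(\alpha,\bar\omega+\omega,\phi,h)$. This point violates exactly $W$. By (5), every small nonzero displacement of its first three coordinates strictly increases one of $\sigma_1r_1,\dots,\sigma_4r_4$, and so forces a larger $h$. Without such a displacement, $h$ cannot decrease. Thus $x$ is a strict local minimizer. ■

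Now fix $N$, a set of sizes $\mathcal K\subseteq\{0,\dots,N-1\}$, and laws $\nu_k$ on $[0,1)$ for $k\in\mathcal K$. If $0\in\mathcal K$, we require $\nu_0$ to be a point mass.

In the *ideal experiment*, each $I\subseteq\{1,\dots,N\}$ with $|I|\in\mathcal K$ independently draws a mark $v_I\sim\nu_{|I|}$ and survives with probability $(1-v_I)^{N-|I|}$. Let $(s^\circ,V^\circ)$ be the lexicographically largest pair $(|I|,v_I)$ among the survivors, or $(0,0)$ if there are none.

*Lemma 2:* There is a sequence of problems with program (1) along which $(s_N^*,\mathsf V(x_N^*))$, reset to $(0,0)$ when $x_N^*=\bar x$, converges in law to $(s^\circ,V^\circ)$. In these problems $h<\eta$ and $\mathcal B$ returns a smallest support set. If all sizes in $\mathcal K$ are at least 4, then $\mathcal A$ always returns a local minimizer.

*Proof:* We draw a random *design*. Independently for every $A\subseteq\Delta$ with $|A|\in\mathcal K$, draw $v_A\sim\nu_{|A|}$. Then form $W_A$ by including each element of $\Delta\setminus A$ independently with probability $v_A$. Lemma 1 provides distinct points $x_A$ for the pairs $(A,W_A)$. List the sets $A$ in decreasing lexicographic order of $(|A|,v_A)$, breaking ties in a fixed way.

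Given a sample with underlying set $S$, the algorithm returns $x_A$ for the first $A\subseteq S$ with $W_A\cap S=\varnothing$. If there is none, it returns $\bar x$. Assumption 1 holds, and the claims on the cost and on local optimality follow from Lemma 1.

When the output is $x_A$, every support set contains $A$. The set $A$ itself reproduces $x_A$, because it precedes its proper subsets in the list. Hence $s_N^*=|A|$. When the output is $\bar x$ and $0\notin\mathcal K$, the empty set is a support set.

Let $M\to\infty$. There are at most $(M+1)^N$ sets $A$. By Hoeffding's inequality, with probability tending to one over the design, $|\mathsf V(x_A)-v_A|\le M^{-1/3}$ for all of them.

Let $Z$ be the selected pair $(|A|,v_A)$, or $(0,0)$ if the output is $\bar x$. Two independent samples consist of $2N$ distinct points with probability tending to one. Given such samples, their values of $Z$ depend on disjoint sets of design variables, apart from the constant $v_\varnothing$. They are therefore independent copies of $(s^\circ,V^\circ)$.

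For bounded $\varphi$, it follows that $\mathbb E[\varphi(Z)\mid\text{design}]$ has mean tending to $\mathbb E\varphi(s^\circ,V^\circ)$ and variance tending to zero. Applying this to a countable convergence-determining family of Lipschitz functions gives the required deterministic sequence of designs. ■

### C. Proof of Theorem 1

*Lower bound.* Apply Lemma 2 with $\nu_k$ concentrated at some $v_k\in(\varepsilon(k),1)$. The set $\{(s,v):v>\varepsilon(s)\}$ is open and excludes $(0,0)$. It contains $(s^\circ,V^\circ)$ whenever there is a survivor. Thus

$$\Phi\ge1-\prod_{k\in\mathcal K}\big(1-(1-v_k)^{N-k}\big)^{\binom Nk}\ge1-\exp\Big(-\sum_{k\in\mathcal K}\binom Nk(1-v_k)^{N-k}\Big).$$

Let $v_k\downarrow\varepsilon(k)$.

*Upper bound.* Attach an independent variable $\xi_i$, uniform on $[0,1]$, to each scenario. Let $\mathsf Q$ be the law of $\zeta_i=(\delta^{(i)},\xi_i)$. For $|I|=k\in\mathcal K$, define

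$$W_I:=\begin{cases}\{(\delta,\xi):x_I^*\notin\mathcal X_\delta,\ \xi\le\varepsilon(k)/\mathsf V(x_I^*)\}&\text{if }\mathsf V(x_I^*)>\varepsilon(k),\\\{(\delta,\xi):\xi\le\varepsilon(k)\}&\text{otherwise.}\end{cases}$$

In both cases $\mathsf Q(W_I)=\varepsilon(k)$. Let $E_I$ be the event that $\zeta_i\notin W_I$ for all $i\notin I$, and let $X:=\sum_I\mathbf 1_{E_I}$. Failure of the certificate implies $X\ge1$, and $\mathbb EX=\Lambda$. Conditionally on $E_I$, the points indexed by $I$ still have law $\mathsf Q^k$. Given these points, the others are independent with law $\mathsf Q(\cdot\mid W_I^c)$.

Fix $I$. Replace every $\zeta_i\in W_I$ with $i\notin I$ by an independent draw from $\mathsf Q(\cdot\mid W_I^c)$. The new sample has the law of the old one conditioned on $E_I$. Let $X_I$ count the sets $J\ne I$ for which $E_J$ holds in the new sample. Let $D_I$ count the sets $J$ that are counted in $X$ but not in $X_I$. Then $X_I\ge X-D_I\ge0$.

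Take $J\neq I$ of size $l\in\mathcal K$, disjoint from $I$, and condition on $E_J$ in the old sample. The event $E_J$ can be lost in two ways.

- A point indexed by $J$ is replaced. The joint law of the points indexed by $I\cup J$ is within total variation distance $k\varepsilon(l)$ of $\mathsf Q^{k+l}$. So this has probability at most $k\varepsilon(l)+l\varepsilon(k)$.
- A point outside $I\cup J$ is replaced by a point of the unchanged set $W_J$. This has probability at most $N\frac{\varepsilon(k)}{1-\varepsilon(l)}\frac{\varepsilon(l)}{1-\varepsilon(k)}$.

The sets of size $l$ that meet $I$ form a fraction at most $kl/N$ of all such sets. They include $J=I$ unless $I$ is empty. Adding the three contributions gives

$$\mathbb ED_I\le\lambda_0\mathbf 1\{I=\varnothing\}+Nc_k\sum_{l\in\mathcal K}\lambda_lc_l,\qquad\text{so}\qquad\sum_I\mathbb P(E_I)\,\mathbb ED_I\le\theta.$$

Let $G(z):=\mathbb Ez^X$ on $[0,1]$. Since $z^{X_I}\le z^{X-D_I}\le z^X+(1-z)D_I$,

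$$G'(z)=\sum_I\mathbb P(E_I)\,\mathbb Ez^{X_I}\le\Lambda G(z)+\theta(1-z).$$

Multiplying by $e^{-\Lambda z}$ and integrating over $[0,1]$ yields $e^{-\Lambda}-\mathbb P\{X=0\}\le\theta/2$. ■

### D. Proofs of Theorem 2 and Corollary 1

Put $\ell:=\ln\binom Nk/(N-k)$. The bounds $(N/k)^k\le\binom Nk\le(eN/k)^k$ give $\ell\to0$ and $N\ell/k\to\infty$.

*Necessity.* We show that, for every sequence of problems and every $t>0$,

$$\mathbb P\{T_N\le t\}\ge e^{-L_N(t)}-o(1).\tag{6}$$

The idea is to reserve a final block of scenarios. The block is long enough to eliminate most competing solutions, but too short to contain a support point.

Fix $b>t$ and $c>0$. Call a $k$-set $I$ a *candidate* if $t<\tau(\mathsf V(x_I^*))\le b$. The identity

$$-\ln(1-v)=\ell+\frac{\ln\tau(v)}{N-k}\tag{7}$$

shows that $\mathsf V(x_I^*)=\ell(1+o(1))$, uniformly over candidates. Set $\rho:=c/\ell$ and $r:=\lceil\rho+\rho^{2/3}\rceil$. Then $r\ell\to c$ and $rk/N\to0$.

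Let $Y$ count the candidates $I\subseteq\{1,\dots,N-r\}$ whose solution satisfies the first $N-r$ constraints. By (3), applied with sample size $N-r$,

$$\mathbb EY\le(e^c+o(1))L_N(t).$$

Condition on the first $N-r$ scenarios. This fixes the violation sets of the $Y$ solutions. A Poisson process with intensity $\rho\mathsf P$ meets each of these sets with probability at least $q_N$, where $q_N\to1-e^{-c}$.

The counts of the process in the atoms generated by the $Y$ sets are independent, and meeting a set is an increasing event in these counts. Harris's inequality [11] states that increasing events of independent variables are positively correlated. So the process meets all $Y$ sets with probability at least $q_N^Y$.

Realize the process as the first $R$ terms of an i.i.d. sequence that begins with the last $r$ scenarios, where $R$ is an independent Poisson variable with mean $\rho$. Chebyshev's inequality gives $\mathbb P\{R>r\}\to0$. By Jensen's inequality, all $Y$ solutions are violated by the last $r$ scenarios with probability at least

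$$q_N^{\mathbb EY}-o(1)\ge e^{-\gamma(c)L_N(t)}-o(1),\qquad\gamma(c):=-e^c\ln(1-e^{-c}).$$

If this happens and yet $T_N>t$, the support set is of one of three kinds.

- It has size below $k$. By (4), this has probability $o(1)$.
- It has size $k$ and $T_N>b$. By (4), this has probability at most $1/b$.
- It is a successful candidate containing one of the last $r$ indices. By (3), this has probability at most $(rk/N)L_N(t)=o(1)$.

Since $L_N(t)\le1/t$ and $\gamma(c)\to1$ as $c\to\infty$, letting $b,c\to\infty$ proves (6).

If $T_N$ converges in law to $F$, then (6) gives $\ln(1/F(t))\le\liminf L_N(t)$ at every continuity point $t>0$. Fatou's lemma and $\int L_N\le1$ yield (2).

*Sufficiency.* Let $L:=\ln(1/F)$ satisfy (2), and let $\Pi$ be the measure on $(0,\infty)$ with $\Pi((t,\infty))=L(t)$. Then $\int t\,\Pi(dt)=\int L\le1$.

The map $\tau$ is a homeomorphism from $[0,1)$ onto $[t_0,\infty)$, where $t_0=1/\binom Nk\to0$. Take $\mathcal K=\{k\}$. Choose $\nu_k$ so that its image under $\tau$ is $t\,\Pi(dt)$ on $(t_0,\infty)$, with the remaining mass at $t_0$.

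For $t\ge t_0$, a given $k$-set survives with $\tau(v_I)>t$ with probability $L(t)/\binom Nk$. Consequently,

$$\mathbb P\{\tau(V^\circ)\le t\}=\Big(1-L(t)\Big/\binom Nk\Big)^{\binom Nk}.\tag{8}$$

This tends to $F(t)$ for every $t>0$. The problems of Lemma 2 have $s_N^*\le k$. For each $N$, choose one in which the law of $T_N$ is within Lévy distance $1/N$ of the law of $\tau(V^\circ)$. ■

*Proof of Corollary 1:* The event in (i) is $\{T_N>1/\beta\}$. The upper bound follows from (6) and $L_N(1/\beta)\le\beta$. The lower bound is Theorem 1 with $\mathcal K=\{k\}$.

For (ii), consider any sequence of problems with $s_N^*\le k$. By (7),

$$\mathsf V(x_N^*)=1-e^{-\ell}T_N^{-1/(N-k)}\le1-e^{-\ell}+e^{-\ell}\frac{\ln T_N}{N-k}.$$

By (4), the variables $T_N$ are tight and the positive parts of $\ln T_N$ are uniformly integrable. Along any subsequence with limit law $F=e^{-L}$, we therefore have $\limsup\mathbb E\ln T_N\le\int\ln t\,dF(t)$.

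For $t\ge1$ use $(1-F)/t\le L$. For $t<1$ use $F/t=e^{-L-\ln t}\ge1-L-\ln t$. Together with (2), these give

$$\int\ln t\,dF=\int_1^\infty\frac{1-F}t\,dt-\int_0^1\frac Ft\,dt\le\int_0^\infty L\,dt-2\le-1.$$

This proves the upper bound.

For the lower bound, take $F(t)=\min\{t,1\}$, which gives equality in (2). The right-hand side of (8) is at most $F(t)$, so $\tau(V^\circ)$ stochastically dominates a variable $U$ uniform on $[0,1]$. By Lemma 2, for $N\ge k+2$,

$$\sup\mathbb E\,\mathsf V(x_N^*)\ge1-e^{-\ell}\,\mathbb EU^{-1/(N-k)}=1-e^{-\ell}-\frac{e^{-\ell}}{N-k-1}.\qquad■\tag{9}$$

### E. Proof of Theorem 3

Fix $k$. For $v\in[0,1]$, let $n(v)$ be the least $n>k$ with $\binom nk(1-v)^{n-k}<\beta_k$. Values of $v$ for which no such $n$ exists cannot cause a failure.

Suppose that the certificate fails at $N$ with a support set $I$ of size $k$, and let $v=\mathsf V(x_I^*)$. Then $N\ge\max\{n(v),\max I\}$, and $x_I^*$ satisfies all constraints up to this index. Condition on the scenarios in $I$ and sum over all $k$-subsets of $\mathbb N$. The probability of a failure with support size $k$ is at most the $\mu_k$-integral of

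$$\binom nk(1-v)^{n-k}+\sum_{m>n}\binom{m-1}{k-1}(1-v)^{m-k},\qquad n=n(v).\tag{10}$$

The first term is below $\beta_k$. The series is absent for $k=0$ and vanishes for $v=1$. It remains to bound the series by the first term in the other cases.

Put $j:=n-k$ and $\kappa:=k/(j+1)$. Since $\beta_k\le1$ and $i\mapsto\ln(1+k/i)$ is convex,

$$\frac1{1-v}>\binom nk^{1/j}=\prod_{i=1}^j\Big(1+\frac ki\Big)^{1/j}\ge1+2\kappa.$$

The series starts at $\kappa(1-v)$ times the first term of (10), and its successive ratios are at most $(1-v)(1+\kappa)<1$. Its sum is therefore at most the first term multiplied by

$$\frac{\kappa}{(1-v)^{-1}-1-\kappa}\le1.$$

Thus (10) is at most $2\beta_k$. Sum over $k$. ■

### F. Proof of Theorem 4

*Part (i).* By (4), support sizes below $k$ contribute $O((\ln N)^2/N)$ to the probability, and hence a convergent series. For size $k$, put

$$a_N(v):=(\ln N)^{-2}\binom Nk(1-v)^{N-k}.$$

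By (4) and the definition of $L_N$, it suffices to bound

$$\sum_{N\ge N_0}\frac{\ln N}N\,a_N(v)\,\mathbf 1\{a_N(v)<1\}\tag{11}$$

uniformly in $v$, for some $N_0$ depending only on $k$.

The inequality $a_n(v)<1$ implies $(1-v)^n<(\ln n)^2/n$. Choose $N_0$ so large that, for $n\ge N_0$, it implies

$$v\ge\frac{\ln n}{2n}\ge\frac{2k}{n+1-k}.$$

Let $n$ be the first index at least $N_0$ with $a_n(v)<1$. If there is none, (11) is zero. For $N\ge n$,

$$a_{N+1}(v)\le(1-v)\Big(1+\frac k{N+1-k}\Big)a_N(v)\le\Big(1-\frac v2\Big)a_N(v).$$

Hence (11) is at most $(\ln n/n)(2/v)\le4$.

*Part (ii).* Let $u$ be uniform on $[0,1]$ and let $y=1$. Choose $1<b_1<b_2<a/2$. For $m\ge m_0$, with $m_0$ large, let

$$B_m:=\{N:m\le(\ln N)^2<m+1\},\qquad n_m:=\max B_m,$$

and define $v_m\in(0,1)$ by $\binom{n_m}k(1-v_m)^{n_m-k}=m^{b_2}$.

For $N\in B_m$ we have $n_m-N\le n_m/(2\sqrt m)$, while $-\ln(1-v_m)=O(\sqrt m/n_m)$. Therefore, uniformly over $N\in B_m$,

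$$\binom Nk(1-v_m)^{N-k}=\Theta(m^{b_2}).\tag{12}$$

Partition $[0,1)$ into intervals of lengths $p_m$ proportional to $m^{-b_1}$, for $m\ge m_0$. Cut the $m$th interval into $n_m^{2k}$ equal cells, called cells of level $m$. To a cell $C$ of level $m$, attach a positive integer $w_C$, chosen below, and the model

$$x_C:=(1,\ 2\pi w_C,\ \pi/2,\ 1+\cos\pi v_m).$$

This model is violated exactly when the fractional part $\{w_Cu\}$ is within $v_m/2$ of $1/2$. So $\mathsf V(x_C)=v_m$.

Every $k$-set of scenarios proposes the model whose cell contains the sum of its inputs modulo one. The algorithm returns a feasible proposal with the largest $v_m$, breaking ties by the leftmost cell, or $\bar x$ if there is none. The proposing set, or the empty set in the case of $\bar x$, is a support set. Thus Assumption 1 holds and $s_N^*\le k$.

Let $N\in B_m$, and let $Z$ count the $k$-sets whose proposal is feasible and has level $m$. Suppose first that the numbers $\{w_Cu(i)\}$ of this level are replaced by independent uniform variables, independent of the inputs. By (12),

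$$\mathbb EZ=\binom Nkp_m(1-v_m)^N=\Theta(m^{b_2-b_1})\to\infty.$$

The input sums of two distinct $k$-sets are independent and uniform modulo one. Different cells have independent feasibility events, and two given sets fall in the same cell of level $m$ with probability $p_m^2/n_m^{2k}$. Hence $\operatorname{Var}Z\le\mathbb EZ+1$, and $\mathbb P\{Z\ge1\}\to1$.

Now let the integers $w_C$ of level $m$, and their successive ratios, tend to infinity. The vector $(u,(\{w_Cu\})_C)$ converges in law to independent uniform variables, because each nontrivial Fourier coefficient eventually vanishes. The event $\{Z\ge1\}$ has a null boundary under the limit law, and $B_m$ is finite. We can therefore fix the $w_C$ so that the true probability of this event is within $1/m$ of the one just computed, for all $N\in B_m$.

On $\{Z\ge1\}$ we have $\mathsf V(x_N^*)\ge v_m$. By (12), $T_N$ is then at least a constant times $m^{-b_2}$, which exceeds $(\ln N)^{-a}$ for large $m$. ■

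## IV. EXAMPLES

The two experiments of [5] use $N=1250$ and $\beta=10^{-6}$. They find support sets of sizes 13 and 21, and certify violations of $0.071$ and $0.097$.

Consider any other certificate that is valid with the same confidence under Assumption 1. Theorem 1 forces each $\lambda_k$ to be at most $-\ln(1-10^{-6})$. Since $\ln\binom{1250}{13}\approx70.087$ and $\ln\binom{1250}{21}\approx104.200$, this gives

$$\varepsilon(13)>0.0655,\qquad\varepsilon(21)>0.0915.$$

These floors remain in force if the certificate gives up on all other support sizes and need only hold for local minimizers of (1). Nor are large violations confined to rare samples. By (9), some local solver of (1) has $s_N^*\le13$ on every sample and a mean violation above $0.054$. A substantially better guarantee must use more information about the solver than local optimality and support size.

Suppose now that the experimenter had not fixed $N$, but had watched the certificate and stopped collecting data at will. Apply Theorem 3 with

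$$\beta_k=\frac{\beta}{2(k+1)(k+2)},\qquad\text{so that}\qquad2\sum_k\beta_k=\beta.$$

The resulting certificate is no larger than that of [5] whenever $2(k+1)(k+2)\le N$. This product equals 420 for $k=13$ and 1012 for $k=21$. Both conclusions of [5], $0.071$ and $0.097$, therefore hold with confidence $1-10^{-6}$ under any stopping rule.
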